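# The Price of a Progress Assumption in Product Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *plant* is a game graph with an assumption given by Streett pairs. This covers live edges, co-live edges, live groups and persistent live groups. We study products of a plant with a second game that does not block the environment. The *price* Z of a plant is the number of leaves of its alternating cycle decomposition. Up to a factor |V|, the number of plant vertices, it is the size of the smallest deterministic parity automaton for the assumption.

Reachability product games of size N can be solved in time Z·N^{O(log N)}. Our main result is a converse that holds for every plant: under randomized polynomial-time reductions, its product games encode satisfiability of circuits with ⌊log₂(Z/|V|)⌋ inputs.

Under a non-uniform, almost-everywhere form of the Exponential Time Hypothesis, this classifies arbitrary classes of plants. Reachability products are solvable in quasi-polynomial time exactly when the price is quasi-polynomial, and parity products exactly when the nesting depth of the assumption is polylogarithmic. Under the same form of the Strong Exponential Time Hypothesis (SETH), the factor Z cannot be lowered to Z^{1−ε} on any class whose price is not quasi-polynomial. Under ordinary SETH, Rabin games with m pairs cannot be solved in time (m!)^{1−ε}·N^{O(1)}.

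**Keywords:** Synthesis · Progress Assumptions · Product Games · Rabin Games · Lower Bounds

## 1 Introduction

Controller synthesis for a cyber-physical system usually begins with a finite abstraction of the physical process, the *plant*. The abstraction forgets that a repeated manoeuvre eventually succeeds, so such facts are restored by a progress assumption ψ. The plant is then composed with a second game, which represents the specification and the other components. In the product, the controller must enforce ψ ⇒ Φ for an objective Φ.

Schmuck, Thejaswini, Sağlam and Nayak [14] asked which assumptions keep reachability games in PTIME and parity games in quasi-polynomial time (QP). Live edges do [2, 14], but they are not preserved by products [1, 14]. A live edge becomes a live group, and games with live groups are NP-complete. Co-live edges and persistent live groups survive products and remain tractable [14]. These results concern whole syntactic classes. They do not tell a designer whether the live edges of a particular plant will be expensive.

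We answer this question plant by plant. The assumption may be any list of Streett pairs, and the second factor may be any game that does not block the environment. The textbook method translates ψ into a deterministic parity automaton. We show that, under exponential-time hypotheses, no class of plants admits a substantially better method. The reason is that the states of the optimal automaton can always be used as the search space of an arbitrary satisfiability problem (Thm. 2 and Cor. 1).

Two parameters of the plant, its *price* and its *depth*, therefore govern the complexity. Table 1 summarizes the outcome. The classes in it need not be closed under any operation.

| Class of plants | Reachability products | Parity products |
|---|---|---|
| bounded depth | PTIME | polynomial reduction to parity games |
| polylogarithmic depth | QP | QP |
| quasi-polynomial price, depth not polylogarithmic | QP | not in QP\* |
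| price not quasi-polynomial | not in QP\* | not in QP\* |

**Table 1.** Complexity of product games (Cor. 2 and Thm. 4). Starred entries assume ETH⁺, defined in Sec. 2.

The closest earlier lower bounds concern the most general condition with m pairs. Emerson and Jutla [7] proved Rabin games NP-hard by repeating a clause-and-literal game forever. Calude et al. [4] and Casares, Pilipczuk, Pilipczuk, Souza and Thejaswini [6] excluded time 2^{o(m log m)}·N^{O(1)} under ETH. The latter proof reads a winning strategy as a permutation of the pairs. We keep the repeated rounds and this view of strategies. Those reductions, however, choose the winning condition, whereas ours must work with a given condition on a given graph. Ours also determines the constant in the exponent, and matches the (m!)^{1+o(1)}·N^{O(1)} algorithm of Majumdar, Sağlam and Thejaswini [11]. In form, the result resembles Marx's theorem [12] that treewidth is a nearly optimal parameter for constraint satisfaction on every class of graphs.

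Our upper bounds adapt known methods. We use the alternating cycle decomposition of Casares, Colcombet and Fijalkow [5], which extends Zielonka trees [16], and the recursion of Parys [13]. Hausmann, Jurdziński and Piterman [8] have already combined quasi-polynomial recursions with Zielonka trees.

## 2 Preliminaries

**Notation.** We write [a;b] for the integers from a to b. Logarithms are binary. A *quasi-polynomial* is a function of the form 2^{(log N)^{O(1)}}.

**Games.** A game graph G = (V = V₀ ⊎ V₁, E) is finite and may have parallel edges. Every vertex has an outgoing edge and is reachable from a designated initial vertex. Player 0 (she, the controller) moves at V₀, and Player 1 (he, the environment) moves at V₁. The graph is *alternating* if every edge changes the owner. A reachability objective asks Player 0 to visit a target vertex. A parity objective asks her to make the largest recurring priority even.

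We use two classical facts. In a game with an ω-regular objective, the winner has a finite-memory winning strategy [3]. If Player 0 wins for a Rabin objective, she has a positional winning strategy [16].

**Plants.** A *plant* P is an alternating game graph G together with m ≥ 1 pairs (R_i, H_i) of edge sets. Its size is |P|, and its assumption is

$$\psi=\bigwedge_{i\in[1;m]}\big(\square\lozenge R_i\Rightarrow\square\lozenge H_i\big).$$

The four assumption types of [14] have this form:

- A live group H gives the pair (R, H), where R contains all edges leaving a source of H. A live edge is a group of size one.
- A co-live edge e gives the pair ({e}, ∅).
- A persistent live group (S, C, T) gives the pair (E, H), where H contains the edges that start outside S∖T or disobey C.

**Product Games.** A *product game* over P consists of a game graph G′, an objective Φ on G′, and a graph homomorphism π: G′ → G that preserves owners and the initial vertex. It must be *non-blocking*: at every Player 1 vertex x, each edge leaving π(x) is the image of an edge leaving x. Player 0 wins a play if it satisfies Φ or its projection violates ψ. We write N for the total size of P and the product game.

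This is the synchronous product of [14], with plant edges as actions and a second factor that never disables a move of Player 1. The second factor may offer both players choices of its own.

**Hypotheses.** SETH [9] says that for every ε > 0 there is a c such that c-SAT on k variables cannot be decided in time O(2^{(1−ε)k}). An arbitrary class of plants may be sparse or undecidable, so for such classes we use stronger variants.

Call γ ≥ 0 *attainable* if, for every c, some bounded-error randomized algorithm decides c-SAT on k variables in time 2^{γk+o(k)} for infinitely many k. The algorithm may use 2^{o(k)} bits of advice that depend only on k. **ETH⁺** says that 0 is not attainable. **SETH⁺** says that no γ < 1 is attainable.

## 3 Problem Statement

We ask the question of [14] for a class of plants together with all of its products.

**Problem 1.** Given a class 𝒞 of plants, can the reachability (resp. parity) product games over 𝒞 be solved in polynomial or quasi-polynomial time? How must the running time depend on the plant?

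Under ETH⁺ we settle the quasi-polynomial case completely. We settle the polynomial case for reachability up to the complexity of ordinary parity games (Sec. 6.2).

## 4 Price and Depth

A *loop* is the edge set of a nonempty closed walk in G. A *v-loop* is a loop through the vertex v. A loop *violates* i if it meets R_i but not H_i. It is *fair* if it violates no index, and *unfair* otherwise. Thus a play satisfies ψ exactly when its recurring edges form a fair loop. A union of fair v-loops is fair.

**Definition 1.** The *alternating cycle decomposition* [5] of P is the following forest. Its roots are the maximal loops. The children of a fair loop are its maximal unfair subloops, and the children of an unfair loop are its maximal fair subloops. The *price* Z = Z(P) is the number of root-to-leaf paths. The *depth* h = h(P) is the largest number of fair loops on such a path.

**Example 1.** Consider m tasks. Player 0 attempts task i by moving from v_i to a Player 1 vertex, which has a failure edge and a live success edge.

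- In the *line*, failure returns to v_i and success leads to v_{i+1}, cyclically. The only unfair loops are the m retry loops, so Z = m and h = 1.
- In the *ladder*, failure returns to v₁ and success leads to v_{i+1}. From v_{i+1}, Player 0 may go back to v₁ through a vertex without live edges. The decomposition is a single path, so Z = 1 and h = m.
- In the *workshop*, all v_i are one hub, to which both outcomes return. A child of a fair loop omits one success edge, and the next fair loop omits that task. So Z = m! and h = m.

### 4.1 Branches

A *branch at v* is a sequence of v-loops

$$X_1\supsetneq Y_1\supsetneq X_2\supsetneq Y_2\supsetneq\cdots$$

in which X₁ is the largest fair v-loop, Y_j is a maximal unfair v-loop in X_j, and X_{j+1} is the largest fair v-loop in Y_j. The sequence continues as long as a next member exists, and may be empty. Let z_v be the number of branches at v.

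Let i_j be the least index violated by Y_j, and put i_j = 0 if Y_j does not exist. The *code* of the branch is (i₁, …, i_m).

**Lemma 1.**

1. The possible next members of a branch can be computed in polynomial time.
2. X_{j+1} is disjoint from R_{i_j}, and a branch at v is determined by its code.
3. For every v, we have z_v ≤ Z ≤ Σ_{u∈V₀} z_u ≤ |V|·m^h.

*Proof.* Let scc_v(F) be the union of all v-loops inside an edge set F. A v-loop in X_j that violates i lies in scc_v(X_j∖H_i), which then also violates i. So the candidates for Y_j are the maximal sets among those sets scc_v(X_j∖H_i) that meet R_i. In particular,

$$Y_j=\mathrm{scc}_v(X_j\setminus H_{i_j}).$$

To find the largest fair v-loop in an edge set, repeatedly apply scc_v and delete R_i for a violated index i. This proves (1).

The loop X_{j+1} is fair and misses H_{i_j}, so it misses R_{i_j}. The nonzero indices i_j are therefore distinct, and there are at most m of them. With the displayed equation, this proves (2).

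Suppose v lies on a loop. After adding the root if it is unfair, each branch at v is an initial part of a root-to-leaf path. No branch extends another, so z_v ≤ Z. If v lies on no loop, then z_v = 1 ≤ Z. Conversely, every leaf passes through some u ∈ V₀, because G is alternating. The path to that leaf, without an unfair root, is a branch at u. Finally, a branch involves at most h choices, each among at most m candidates. ∎

### 4.2 Upper Bounds

An *unfolding* of P is a deterministic parity automaton that accepts exactly the plays satisfying ψ and whose states refine the vertices of G. The transitions from a state must correspond bijectively to the edges from its vertex. Casares, Colcombet and Fijalkow [5] construct from the decomposition an unfolding with Σ_v z_v states and O(h+1) priorities. They prove that no unfolding is smaller.

Let D be the least size of any deterministic parity automaton that agrees with ψ on plays. Its product with G is an unfolding, so Lemma 1 gives

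$$Z/|V|\;\le\; D\;\le\; |V|\cdot Z .$$

**Theorem 1.** A reachability product game over P can be

1. reduced, in time polynomial in N and Z, to a parity game with O(h+1) priorities, and
2. solved in time Z·N^{O(log N)}.

For (1), compute the decomposition by Lemma 1, compose the game with the complement of the unfolding, and turn the targets into winning sinks. Part (2) is proved in App. A.

## 5 A Lower Bound for Every Plant

We represent the code of a branch b by bits x_{j,i}, for j ∈ [1;m] and i ∈ [0;m], where x_{j,i} = 1 exactly when i_j = i. For a Boolean circuit C over these bits, C(b) is its value on the code of b.

**Theorem 2.** Given a plant P, a vertex v ∈ V₀ with z_v ≥ 2, and a circuit C, one can construct in polynomial time a reachability product game over P that Player 0 wins if and only if C(b) = 1 for some branch b at v.

The game is too small to store a branch. We first show that a winning strategy nevertheless commits Player 0 to one. We then let Player 1 question her about it, one code entry at a time.

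Since z_v ≥ 2, every branch at v has members X₁ and Y₁.

### 5.1 Strategies Commit to Branches

A v-loop is *bad* for a branch b if the last member of b that contains it is fair. Otherwise it is *good* for b. In particular, a loop that lies in no member is good.

**Lemma 2.** For a family 𝓛 of v-loops, the following are equivalent:

1. Every union of a nonempty subfamily of 𝓛 is unfair.
2. There is a branch at v for which all loops in 𝓛 are good.

*Proof.* Assume (1), and build a branch from the top. Given X_j, let U be the union of the loops of 𝓛 that lie in X_j. If U is nonempty, it is unfair, and we choose Y_j ⊇ U. If U is empty, we choose any Y_j, or stop if none exists. A loop of 𝓛 that lies in X_j then also lies in Y_j, so none is bad.

Assume (2). The members of a branch are nested, so a union of good loops is good. A fair v-loop lies in X₁, and it lies in X_{j+1} whenever it lies in Y_j. Hence every fair v-loop is bad. ∎

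Our game has two terminal regions. WIN is a copy of G in which every vertex is a target. To *prescribe* an edge to Player 1 means to send all his other plant edges into WIN. This keeps the game non-blocking. In LOSE, the plant repeats a fixed closed walk with edge set X₁. Player 0 has no choice there and the edges of Player 1 are prescribed, so he wins by obeying.

The game first follows a prescribed path to a vertex x₀ with π(x₀) = v. It then proceeds in *rounds* of bounded length. A round starts at x₀ and either enters a terminal region or returns to x₀. In the latter case, the plant edges it traverses form a v-loop, the *loop of the round*.

**Lemma 3.** Player 0 wins such a game if and only if, for some branch b at v, she can force a round to enter WIN or to return with a loop that is good for b.

*Proof.* If she can force this, she does so in every round. In a play that avoids WIN, the recurring plant edges are the union of those round loops that occur infinitely often. This union is unfair by Lemma 2.

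Conversely, her winning condition is a Rabin condition, because WIN cannot be left. Fix a positional winning strategy. It never permits LOSE. Let 𝓛 be the family of loops of the returning rounds that it permits. Player 1 can repeat any nonempty finite selection of these rounds forever without entering WIN. So 𝓛 satisfies condition (1) of Lemma 2, which supplies b. ∎

### 5.2 The Construction

**Laps.** A round is a sequence of *laps*. In a lap, Player 0 steers the plant along a nonempty closed walk at v of length at most 3|V|. With each move she takes an edge and prescribes the next one. If that edge enters v, she also announces whether it ends the lap. A lap may have a required edge. She is offered only moves after which the lap can still be completed.

**The mark.** The game stores one plant edge, the *mark*. Whenever Player 1 takes a prescribed edge, he may replace the mark by that edge or by the preceding one. He must set the mark with his first move of each round. It is erased when the round ends.

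**Auxiliary circuits.** By Lemma 1, we can construct in polynomial time the following circuits, for all j ∈ [1;m], i ∈ [0;m] and e ∈ E:

- Next_{j,i} tests whether (i₁, …, i_{j−1}, i) is an initial part of a code.
- InX_{j,e} tests whether e ∈ X_j.
- InY_{j,i,e}, for i ≥ 1, tests whether e ∈ scc_v(X_j∖H_i).

A missing X_j counts as empty. Each of these circuits reads only the entries i₁, …, i_{j−1}. We assume that all circuits, including C, consist of inputs, constants and binary NAND gates.

**The debate.** During a round the players hold a debate, each step of which takes one lap. Player 0 makes her choices with the first move of a lap. Player 1 makes his with the last move, after updating the mark.

The debate passes through *assertions* "g = β", where g is a gate and β ∈ {0,1}, and *claims* "i_j = i". We identify a circuit with its output gate. Every round begins with the assertion C = 1.

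An assertion g = β is treated as follows.

- If g is a constant, the game enters WIN if the assertion is correct, and LOSE otherwise.
- If g = NAND(g₁, g₂), an index r ∈ {1,2} is chosen, by Player 0 if β = 1 and by Player 1 if β = 0. The next assertion is g_r = 1−β.
- If g is the input x_{j,i}, Player 0 chooses i′ ∈ [0;m], with i′ = i if β = 1 and i′ ≠ i if β = 0. The debate moves to the claim i_j = i′.

A claim i_j = i is treated as follows.

1. Player 1 may move to the assertion Next_{j,i} = 1. If i = 0, he must.
2. Otherwise he names an edge e. Player 0 may then move to the assertion InY_{j,i,e} = 0. If no lap contains e, she must.
3. Otherwise she performs a lap with required edge e.
4. Player 1 then either ends the round by returning to x₀, or moves to the assertion InX_{j,f} = 1, where f is the mark.

After a claim about i_j, the debate uses only circuits that read earlier entries. So successive claims have strictly decreasing j, and rounds have bounded length. A vertex of the game stores a plant vertex, a debate position, a step counter, and a constant number of edges and flags. The construction therefore takes polynomial time.

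### 5.3 Correctness

Fix a branch b at v, and call an assertion or claim *true* if it holds for b. The rules for gates have two immediate properties. From a true assertion, Player 0 can force WIN or a true claim. From a false assertion, Player 1 can force LOSE or a false claim.

**Lemma 4.** If C(b) = 1, Player 0 can force a round to enter WIN or to return with a loop that is good for b.

*Proof.* She keeps all assertions and claims true. Outside step 3, she performs her laps inside the last unfair member of b.

Consider a true claim i_j = i. The assertion in step 1 is true. In step 2 we have i ≠ 0 and Y_j = scc_v(X_j∖H_i). If e ∉ Y_j, she moves to the true assertion InY_{j,i,e} = 0. If e ∈ Y_j, she performs a lap inside Y_j through e and through an edge of R_i. Three simple paths and these two edges suffice, so the length bound is met.

Earlier claims in this round had larger j. Hence at step 4 every edge traversed in the round lies in Y_j. In particular, the mark lies in X_j, so the assertion in step 4 is true.

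If Player 1 ends the round instead, its loop lies in Y_j and meets R_i. By Lemma 1, it does not lie in X_{j+1}. So it is good. ∎

**Lemma 5.** If C(b) = 0, Player 1 can force a round to enter LOSE or to return with a loop that is bad for b.

*Proof.* Let the *rank* of an edge be the number of fair members of b that contain it. Player 1 obeys all prescriptions. He keeps the mark on an edge of least rank among those traversed in the round. He also keeps all assertions and claims false, as follows.

Consider a claim i_j = i that is false. If Next_{j,i}(b) = 0, he uses step 1. Otherwise i and the actual entry i_j are two different legal continuations of the code. Then neither is 0, and Y′ = scc_v(X_j∖H_i) and Y_j are different maximal unfair v-loops in X_j. He names an edge e ∈ Y′∖Y_j.

The assertion available to Player 0 in step 2 is false. Suppose she performs the lap through e instead. Let L be the set of all edges traversed in the round, up to and including his move in step 4.

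- If L ⊆ X_j, he ends the round. Since e ∈ L∖Y_j, the last member of b containing L is X_j. So L is bad.
- If L ⊄ X_j, some edge of L has rank less than j. So does the mark f. He moves to the false assertion InX_{j,f} = 1.

The debate is finite and never reaches a true constant. It therefore ends in LOSE or with a bad loop. ∎

Lemmas 3, 4 and 5 together prove Thm. 2.

### 5.4 From Branches to Assignments

We do not need to understand which codes occur. Pairwise independent hashing, in the style of Valiant and Vazirani [15], uses only their number.

**Corollary 1.** There is a randomized polynomial-time algorithm that takes a plant P and a circuit F with k inputs, where 1 ≤ k ≤ log(Z/|V|), and outputs at most |V| reachability product games over P. If F is unsatisfiable, Player 0 loses all of them. If F is satisfiable, she wins at least one with probability at least 1/2.

*Proof.* Choose a uniformly random affine map a over GF(2) from the code bits to k bits. Apply Thm. 2 to C = F∘a at every v ∈ V₀ with z_v ≥ 2. The condition z_v ≥ 2 is tested by following a branch until it ends or offers a choice. The claim for unsatisfiable F is immediate.

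Suppose F(y) = 1. By Lemma 1, some v ∈ V₀ has z_v ≥ Z/|V| ≥ 2^k. Let ξ count the branches at v whose codes are mapped to y. Its mean is μ = z_v/2^k ≥ 1. Distinct codes have pairwise independent images, so 𝔼[ξ²] ≤ μ + μ². By the Cauchy–Schwarz inequality,

$$\Pr[\xi>0]\;\ge\;\frac{\mu^2}{\mu+\mu^2}\;\ge\;\frac12 .\qquad ∎$$

## 6 Reachability Games over Classes of Plants

Bounds on the price or depth of a class are always in terms of |P|.

**Theorem 3.** Suppose the reachability product games over a class 𝒞 can be solved in time Z^γ·f(N). Then γ is attainable in each of the following cases:

1. f is a polynomial, and the price of 𝒞 is not polynomially bounded.
2. f is a quasi-polynomial, and the price of 𝒞 is not quasi-polynomially bounded.

*Proof.* For each n, choose a plant in 𝒞 with log Z ≥ n·log|P|. In case (2), also require log Z ≥ (log|P|)^n. Put k = ⌊log(Z/|V|)⌋. Along this sequence, k tends to infinity and Z = 2^{k+o(k)}. Moreover, log|P| is o(k) in case (1) and k^{o(1)} in case (2).

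Use the plant as advice for k. A c-CNF formula on k variables has a circuit of size O(k^c). Corollary 1 produces games of size N = (|P| + k^c)^{O(1)}. In both cases N and f(N) are 2^{o(k)}. Running the reduction twice and solving all resulting games decides the formula in time 2^{γk+o(k)}, with error at most 1/4. ∎

**Corollary 2.** Let 𝒞 be any class of plants, and consider its reachability product games.

1. If the price is quasi-polynomially bounded, they are in QP. Under ETH⁺, the converse holds.
2. If the price is polynomially bounded, they reduce to parity games in polynomial time. If in addition the depth is O(log|P|), they are in PTIME. Both conditions hold when the depth is bounded.
3. If the price is not polynomially bounded, then under ETH⁺ they are not in PTIME.
4. If the price is not quasi-polynomially bounded, then under SETH⁺ they cannot be solved in time Z^{1−ε}·f(N) for any ε > 0 and any quasi-polynomial f.

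*Proof.* The lower bounds follow from Thm. 3. The upper bounds follow from Thm. 1 and Lemma 1, since parity games with logarithmically many priorities are solvable in polynomial time [4, 10]. ∎

The stronger hypotheses are unnecessary for explicit classes. Suppose that for every k one can construct, in time polynomial in k, a plant in 𝒞 with k ≤ log(Z/|V|) ≤ k + o(k). Then the proof uses no advice and covers all k, so the usual randomized ETH and SETH suffice. Corollary 1 then also gives NP-hardness under randomized reductions.

### 6.1 Rabin Games

For the workshop, randomness is not needed either.

**Corollary 3.** Under SETH, Rabin games of size N with m pairs cannot be solved in time (m!)^{1−ε}·f(N) for any ε > 0 and any quasi-polynomial f.

*Proof.* Given a c-CNF formula on k ≥ 1 variables, take the least m with m! ≥ 2^k. Then m! = 2^{k+o(k)}. At the hub of the workshop with m tasks, the codes are exactly the permutations of [1;m].

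Let C compute the lexicographic rank of a permutation and evaluate the formula on the lowest k bits of that rank. Every assignment arises in this way. Theorem 2 gives a game of size polynomial in k that Player 0 wins exactly when the formula is satisfiable.

Replace WIN by a sink that violates pair 1. Her objective is now ¬ψ, a Rabin condition with m pairs. Subdividing the edges moves the pairs to vertices. The supposed algorithm would thus decide c-SAT in time 2^{(1−ε)k+o(k)} for every c. ∎

### 6.2 A Remark on Polynomial Time

The case left between parts (2) and (3) of Cor. 2 is that of ordinary parity games. A plant of depth h ≥ 1 has 2h−1 nested loops through some v ∈ V₀, alternately fair and unfair, the smallest being fair.

Given a parity game with priorities in [1;2h−1], simulate each move during one closed walk at v. For priority p, prescribe a walk whose edge set is the p-th smallest loop. The recurring edges then form the loop of the largest recurring priority, which is unfair exactly when that priority is even.

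In particular, reachability products over ladders, which have price 1, are polynomial-time equivalent to parity games.

## 7 Parity Games over Classes of Plants

In [14], each assumption type is tractable for both objectives or for neither. For classes of plants, the two objectives can differ.

**Theorem 4.** Let 𝒞 be any class of plants, and consider its parity product games.

1. If the depth is bounded, they reduce to parity games in polynomial time.
2. If the depth is polylogarithmically bounded, they are in QP. Under ETH⁺, the converse holds.

We move the priorities into the plant. For odd d, let P^d have a copy (e,p) of every edge e for each p ∈ [0;d]. Its pairs are those of P, applied to all copies, together with (E×{p}, E×[p+1;d]) for each even p < d. A loop of P^d is fair exactly when its projection to P is fair and its largest priority is odd.

**Lemma 6.** Parity product games over P with priorities in [0;d] and reachability product games over P^d reduce to each other in time polynomial in N + d.

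*Proof.* Given a parity product, map an edge over e that leaves a vertex of priority p to (e,p). Send the missing moves of Player 1 into a copy of P^d consisting of targets.

Given a reachability product over P^d, forget the second component of the projection. Record in each vertex the priority of the edge just taken. On reaching a target, continue in a copy of G with priority 0.

In both translations Player 0 wins every play that enters the added copy. Player 1 wins any other play exactly when ψ holds and the largest recurring priority is odd. ∎

So the cost of d priorities is Z(P^d), and Thms. 1–3 apply to this quantity.

**Lemma 7.** We have Z(P^d) ≤ (2h+1)·Z(P)·(d+1)^h. If h ≥ 1, then Z(P^{2h−1}) ≥ 2^{h−1}.

*Proof.* Write (L,p) for L×[0;p]. The roots for P^d are the loops (L,d), where L is a root for P. Let p be odd, X fair and Y unfair. The description of fair loops in P^d gives the following.

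- The children of (X,p) are (X,p−1) and the loops (Y′,p), for Y′ a child of X.
- The only child of (X,p−1) is (X,p−2), and there is none if p = 1.
- The children of (Y,p) are the loops (X′,p), for X′ a child of Y.

A root-to-leaf path is therefore determined by a node of the decomposition of P and by the drop in priority at each of at most h fair loops on the way to it. There are at most (2h+1)·Z(P) nodes, which proves the upper bound.

For the lower bound, follow a path with h fair loops, starting at priority 2h−1. At each of the first h−1 fair loops, either keep the priority or lower it by two. The resulting 2^{h−1} paths diverge from one another, so they extend to distinct root-to-leaf paths. ∎

*Proof of Thm. 4.* We may assume that d is odd and d = O(N). Lemmas 1 and 7 give Z(P^d) ≤ N^{O(h+1)}. Both upper bounds now follow from Lemma 6 and Thm. 1.

Suppose the depth is not polylogarithmically bounded, and consider the plants P^{2h(P)−1} for P ∈ 𝒞 with h(P) ≥ 1. Their size is polynomial in |P|, because h ≤ |E|. By Lemma 7, their price is not quasi-polynomially bounded. By Lemma 6, a quasi-polynomial algorithm for parity products over 𝒞 would solve their reachability products in quasi-polynomial time. Under ETH⁺, this contradicts Cor. 2. ∎

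Ladders thus separate the two columns of Table 1.

## 8 A Remark on the Product Model

Both conventions on the second factor matter. The hardness proof for products in [14] uses a star-shaped plant of depth 1, but its second factor disables live edges. This changes when fairness obligations arise, so the assumption of the product is no longer that of the plant.

Our lower bound, in turn, uses the choices offered by the second factor. If that factor must be a deterministic automaton and the plant gives Player 0 no choices, the problem is Streett emptiness, which is polynomial at any price. We do not classify plants for deterministic second factors.

## A Proof of Theorem 1(2)

We run the recursion of Parys [13] along the decomposition.

**Preparation.** Remove Player 0's attractor to the targets, where she wins. In the remaining game her objective is ¬ψ, which is prefix-independent. Subdivide each edge and colour the new vertex by the corresponding plant edge. Let n be the number of vertices.

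Assign the fair nodes of the decomposition to Player 1 and the unfair nodes to Player 0. Add a new root E above the old roots, with either owner. Every node X satisfies:

(∗) If the recurring colours of a play lie in X but in no child of X, the owner of X wins the play.

For the new root this is vacuous.

A *dominion* of a player in a subgame U is a set from which that player can win without the play leaving the set. We use two standard facts about a dominion S.

- **(D1)** After an attractor of the same player is removed, the rest of S is still a dominion.
- **(D2)** If S is disjoint from a set B, it is disjoint from the opponent's attractor to B. It remains a dominion when that attractor is removed.

**The algorithm.** The procedure Solve(X, U, p₀, p₁) takes a subgame U whose colours lie in X. It returns a partition (W₀, W₁) of U such that W_i contains every dominion of Player i of size at most p_i.

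If some p_i is 0, it assigns all of U to Player 1−i. Otherwise let α own X, and put β = 1−α. A *sweep with precision q* does the following for each child Y of X in turn:

1. Let U_Y be U without α's attractor to the vertices coloured outside Y.
2. Call Solve on Y and U_Y, with p_α unchanged and p_β replaced by q.
3. Remove from U the attractor of β to the returned set W_β.

Solve sweeps with precision ⌊p_β/2⌋ until a sweep removes nothing. It then sweeps once with precision p_β. Finally it sweeps with precision ⌊p_β/2⌋ until a sweep removes nothing. It assigns the remaining vertices to α and the removed ones to β. A call at the root with p₀ = p₁ = n solves the game.

**Correctness.** We use induction on the tree. Let S be a dominion of α with |S| ≤ p_α. By (D1), S ∩ U_Y is a dominion of α in U_Y, so it misses the returned W_β. By (D2), S survives every removal.

Call a nonempty dominion of β *confined* if its colours lie in one child of X. Every nonempty dominion of β contains a confined one. To see this, fix a finite-memory strategy that wins inside the dominion, and take a bottom strongly connected component of its reachable configuration graph. The vertices occurring in this component form a dominion. Some compliant play visits exactly these vertices infinitely often. That play is won by β, so by (∗) their colours lie in a child.

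A sweep with precision q removes every confined dominion of size at most q. Indeed, when its child Y is processed, what remains of it is a dominion in U by (D1), and in U_Y by (D2). By induction it lies in the returned W_β.

Now let S be a dominion of β with |S| ≤ p_β. By (D1), S ∩ U is always a dominion of β in the current U. After the first series of sweeps, every confined dominion has more than ⌊p_β/2⌋ vertices. If S ∩ U is nonempty, the middle sweep therefore removes more than ⌊p_β/2⌋ of its vertices, leaving at most ⌊p_β/2⌋. The last series cannot stop while any of them remain. Hence S ⊆ W_β.

**Running time.** For each child, a call makes one recursive call with unchanged precisions, and at most n+2 calls in which a precision is halved. A chain of calls contains at most s = 2⌊log n⌋ + 2 halvings. So a node at distance j from the root is called at most

$$\sum_{r\le s}\binom{j}{r}(n+2)^r\;\le\;\big(1+j(n+2)\big)^s$$

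times. The tree has height at most |E| and at most 1 + Z·|E| nodes. Children are computable in polynomial time by applying Lemma 1 at every vertex. The total time is therefore Z·N^{O(log N)}. ∎
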